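# Discounted Deterministic Markov Decision Processes in Near-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a Las Vegas algorithm that computes the exact values and an optimal strategy of a discounted, infinite-horizon Deterministic Markov Decision Process (DMDP) in $m\log^{O(1)}m$ expected time, where $m$ is the number of edges. The costs are arbitrary real numbers, and all edges share one arbitrary discount factor $0<\lambda<1$. The algorithm is strongly polynomial: its number of arithmetic operations depends on neither the costs nor $\lambda$. It improves on the $O(mn)$ bound that Madani, Thorup and Zwick obtained, deterministically, for DMDPs with $n$ vertices.

## 1 Introduction

A Markov decision process (MDP) describes a controller that repeatedly chooses an action, pays for it, and moves to a new state. Under the *discounted* criterion, the payment in step $i$ is scaled by $\lambda^i$, and the controller minimizes the total. The subject goes back to Bellman [2]; see Puterman [21] for an introduction.

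In a *deterministic* MDP the action fixes the next state. The process is then a directed graph with $n$ vertices and $m$ edges, and we seek a cheapest infinite walk from each vertex. The undiscounted counterpart is the minimum mean weight cycle problem, which Karp [14] solved in $O(mn)$ time.

Papadimitriou and Tsitsiklis [20] gave a strongly polynomial algorithm for discounted DMDPs, and Andersson and Vorobyov [1] gave an $O(mn^2)$-time algorithm. Madani, Thorup and Zwick [17] reduced the time to $O(mn)$. To our knowledge this is still the best published strongly polynomial bound. For the more general problem with a separate discount factor on each edge, Karczmarz [13], building on Cohen and Megiddo [5], obtained $\tilde O(mn+m^{3/4}n^{3/2})$ expected time. Interior point methods give high-accuracy solutions in $\tilde O(m+n^{3/2})$ time, up to factors that depend on the accuracy and on the magnitudes of the data [12].

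For a long time, $O(mn)$ was also the best bound for shortest paths with negative real weights. Fineman [8] improved it, and Hair, Li, Li and Zhang [11] recently reached $m^{1+o(1)}$. For integer weights, near-linear scaling algorithms are known [4, 10, 15]. These results do not directly apply to discounted costs, where the contribution of an edge depends on its position in the walk.

We show that discounted DMDPs with a single discount factor can be solved exactly in $\tilde O(m)$ expected time (Theorem 5.1). Here and below, $\tilde O$ hides powers of $\log m$ only, and arithmetic operations and comparisons take unit time. The power of the logarithm is large, and we have not tried to reduce it. Randomness is used only for sampling vertices. We do not improve the deterministic bound.

The algorithm has $O(\log m)$ rounds. It maintains an equivalent DMDP that is already solved except for a set of edges lying far apart along every walk. Each round doubles their spacing. A round is a divide-and-conquer procedure that splits the graph according to how nearly optimal its short cycles are. It uses two subroutines: one improves an approximate solution (Section 3), and one solves a problem with a single unknown exactly (Section 4).

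Several ingredients come from earlier work. The covers and the decomposition of Section 3 are those of Haeupler, Jiang and Saranurak [10] and Li [15], adapted to our needs. Dijkstra's algorithm was applied to discounted labels by Dadush, Koh, Natura and Végh [6], and alternating it with Bellman–Ford steps is due to Dinitz and Itzhak [7]. Setting aside constraints that are slack in an approximate solution goes back to Tardos [24]; Graur, Sidford and Tu [9] use it for general MDPs. Random roots are used in a related way in [13, 22]. Section 4 is a form of Megiddo's parametric search [18]. It combines the path-length potential used in [25] with the halving rule of online prediction [16]. A different way of postponing tests in a sequential parametric search appears in [3]. The main new parts are the speculative search of Section 4 and the recursion of Section 5.

## 2 Deterministic Markov decision processes

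A DMDP is a directed graph $G=(V,E)$ with costs $c:E\to\mathbb R$ in which every vertex has an outgoing edge. Loops and parallel edges are allowed. Fix $0<\lambda<1$ and let $\varepsilon=1-\lambda$. A finite or infinite walk $P=e_0e_1\cdots$ has cost $c(P)=\sum_i\lambda^ic(e_i)$. The *value* $x^*(u)$ is the least cost of an infinite walk from $u$. We use the following standard fact [21].

**THEOREM 2.1.** *The vector $x^*$ is the unique solution of the equations $x(u)=\min_{(u,v)\in E}\{c(u,v)+\lambda x(v)\}$. Choosing a minimizing edge at every vertex gives an optimal strategy.*

Assume $m\ge2$, and let $N=2m$ and $L=\lceil\log_2N\rceil$. Auxiliary graphs may have vertices without outgoing edges. The *size* of a graph is its number of vertices plus edges.

**Closures.** For a vector $y$ on the vertices of a graph $H$, define the *reduced costs*
$$c_y(u,v)=c(u,v)+\lambda y(v)-y(u).$$
If $P=e_0\cdots e_{k-1}$ leads from $u$ to $v$, let $\mathrm{val}_y(P)=c(P)+\lambda^ky(v)$. Then
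$$\mathrm{val}_y(P)-y(u)=\sum_i\lambda^ic_y(e_i).\tag{1}$$
The *violation* $\mathrm{viol}(y)$ is the least $\delta\ge0$ such that $c_y\ge-\delta$ on all edges. If it is $0$, then $y$ is *feasible*. The *closure* $\mathrm{cl}_H(b)$ is the greatest feasible vector that is at most $b$. Its entry at $u$ is the infimum of $\mathrm{val}_b(P)$ over all finite walks from $u$, including the empty walk. In a DMDP, $\mathrm{cl}_G(b)=x^*$ whenever $b\ge x^*$.

Let $x=\mathrm{cl}_H(b)$. An *estimate* is a vector $z$ with $x\le z\le b$. An edge is *tight* if its reduced cost $c_x$ is $0$. To *relax* $(u,v)$ is to set $z(u)\leftarrow\min\{z(u),c(u,v)+\lambda z(v)\}$. We use three simple facts.

- **(F1)** $b-x\le\mathrm{viol}(b)/\varepsilon$, because $b-\mathrm{viol}(b)/\varepsilon$ is feasible.
- **(F2)** An estimate $z$ has closure $x$, and $\mathrm{viol}(z)\le\max(z-x)$. It remains an estimate if we relax an edge or take its closure on a subgraph.
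- **(F3)** A vertex with $x(u)<b(u)$ has a tight outgoing edge. Hence, if $z(u)\le\mathrm{val}_b(P)$ for every $u$ and every tight walk $P$ from $u$ with at most $k$ edges, then $z-x\le\lambda^k\max(b-x)$.

**LEMMA 2.1.** *Suppose we know a vector $p$ with*
$$p(u)\le c(u,v)-\varepsilon b(v)+p(v)\quad\text{for all edges }(u,v).\tag{2}$$
*Then $\mathrm{cl}_H(b)$ can be computed in time near-linear in the size of $H$, and each of its entries is $\mathrm{val}_b(P)$ for a simple path $P$. Any feasible $p\ge b$ satisfies (2).*

*Proof.* Run Dijkstra's algorithm backwards, starting with $z=b$ and using the keys $z(v)-p(v)$. When $v$ is settled, relax the edges entering it. The key offered to $u$ is
$$c(u,v)-\varepsilon z(v)+z(v)-p(u)\ \ge\ z(v)-p(v),$$
since $z(v)\le b(v)$. So a settled label never decreases. The final vector is a feasible estimate, and is therefore the closure. The last assertion is immediate. □

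**LEMMA 2.2.** *Let $H$ have at most $N$ vertices, let $\mathrm{viol}(y)\le\delta$, and let $X$ be a set of edges on which $c_y\ge N\delta$. If $z\le y$ is feasible on $H-X$, then $\mathrm{cl}_H(z)$ can be computed in time near-linear in the size of $H$.*

*Proof.* Give $(u,v)$ the undiscounted weight
$$w(u,v)=c(u,v)-\varepsilon z(v)+y(v)-y(u)\ \ge\ c_y(u,v).$$
Reweighting by the potential $z-y$ turns $w$ into $c_z$, which is nonnegative on $H-X$. Thus Dijkstra's algorithm finds, for each $u$, the least weight $q(u)$ of a possibly empty path from $u$ in $H-X$. We have $-N\delta\le q\le0$, so $q(u)\le w(u,v)+q(v)$ also holds on $X$. Apply Lemma 2.1 with $p=y+q$. □

## 3 Reducing the violation

In this section each vertex has an integer *volume* $\mu(v)\ge\max\{1,\mathrm{outdeg}(v)\}$, and the total volume is $W\le N$. A sequence of vertex sets $Q_1,\dots,Q_k$ *carries* a walk with vertices $v_0,\dots,v_t$ if there are indices $i_0\le\dots\le i_t$ with $v_j\in Q_{i_j}$ for all $j$. The next lemma is a variant of the constructions in [10, 15]. We include a proof because we need this particular form.

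**LEMMA 3.1.** *Given positive edge lengths on $H$, a number $\Delta>0$, and $0<\eta\le1$, we can find in $\tilde O(W)$ time a sequence of vertex sets $Q_1,\dots,Q_k$, called pieces, such that:*

1. *the sequence carries every walk of length at most $\Delta$;*
2. $\sum_i\mu(Q_i)\le(1+\eta)W$;
3. *the distance in $H$ between any two vertices of a piece is at most $\kappa\Delta$, for an integer $\kappa=O(L^2/\eta)$.*

*Proof.* Let $\nu(v)=\mu(v)+\mathrm{indeg}(v)$, so that $\nu(V)\le2W$. Let $\eta'$ be a sufficiently small constant times $\eta/L$. Call a walk short if its length is at most $\Delta$. We start with the sequence $(V)$ and repeatedly replace a non-final set $C$ by a sequence that carries the short walks of $H[C]$. This preserves property 1.

Pick $a\in C$, and let $O_i$ be the set of vertices at distance at most $i\Delta$ from $a$ in $H[C]$. For the first $i$ with $\nu(O_{i+1})\le(1+\eta')\nu(O_i)$, put $O=O_i$ and $O^+=O_{i+1}$. Clearly $i=O(L/\eta')$. Define $I\subseteq I^+$ in the same way, using distances to $a$. A short walk stays in $O^+$ after visiting $O$, and lies in $I^+$ before visiting $I$.

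Run the two Dijkstra searches in alternation, spending $\nu(v)$ units of work on each scanned vertex $v$. The search with the smaller outer ball finishes first. There are two cases.

- If that ball has $\nu$-value at most $0.6\nu(C)$, replace $C$ by $(C\setminus O,\ O^+)$ or by $(I^+,\ C\setminus I)$, as appropriate. The time is near-linear in the $\nu$-value of the ball.
- Otherwise, finish both searches and replace $C$ by $(I^+\setminus O,\ I^+\cap O^+,\ C\setminus I)$. The middle set satisfies property 3 and is declared final. The other two have $\nu$-value at most $\nu(C)/2$.

Empty sets are dropped. In the first case, regard the remainder $C\setminus O$ or $C\setminus I$ as a continuation of $C$. Place every other new set one level below $C$. There are $O(L)$ levels. A set whose initial $\nu$-value is $A$ produces sets of total $\nu$-value at most $(1+2\eta')A$ on the next level, in $\tilde O(A)$ time. The total duplicated $\nu$-value is thus at most $\eta W$. Since $\mu\le\nu$, property 2 follows. □

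We also use the following result of [10, Theorem 1.1]. *In a graph with $n$ vertices, $m$ edges and integer weights of absolute value at most $U$, one can deterministically find either a negative cycle or the distances from a source in $O(m\log^8n\log(nU))$ time.*

**LEMMA 3.2.** *Given $b$, we can deterministically compute in $\tilde O(W)$ time an estimate $z$ of $\mathrm{cl}_H(b)$ with $\mathrm{viol}(z)\le\frac78\mathrm{viol}(b)$.*

*Proof.* We may assume $\mathrm{viol}(b)>0$. Passing to reduced costs and changing units, assume that $b=0$ and $\mathrm{viol}(b)=1$, so $c\ge-1$. Then $x=\mathrm{cl}_H(0)$ lies between $-1/\varepsilon$ and $0$, and every edge satisfies $x(u)\le x(v)+c(u,v)+1$. Apply Lemma 3.1 with lengths $c+2$, with $\eta=1$, and with $\Delta=1/(4\kappa\varepsilon)$. Within a piece, $x$ varies by at most $1/(4\varepsilon)$.

Test each piece for a negative cycle under the integer weights $\min\{\lceil4c\rceil+2,\ 2N\}$, and *mark* it if there is one. A negative simple cycle has no edge of weight $2N$, so its mean cost is below $-1/2$. Summing $c_x\ge0$ around it shows that one of its vertices has $x<-1/(2\varepsilon)$. Hence $x\le-1/(4\varepsilon)$ throughout a marked piece.

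Let $b'=-1/(4\varepsilon)$ on the marked pieces and $b'=0$ elsewhere, and let $c'=c+3/4$. On each piece we know a vector $p$ satisfying (2) for $c'$ and $b'$. For a marked piece take $p=0$. For an unmarked piece take one quarter of a shortest-path potential for the integer weights.

Work now with the costs $c'$, and let $x'$ be the closure of $b'$. Since $x\le b'$ and $x$ is feasible for $c'$, we have $x\le x'\le0$. Start with $z=b'$. In one *pass*, for $i=k,\dots,1$, relax the outgoing edges of all vertices in $Q_i$ and then take the closure on $H[Q_i]$. End the pass by relaxing every edge once.

A pass accounts for any walk of length at most $\Delta$, preceded by one more edge. Splitting a walk from its end, we see that after $t$ passes $z(u)\le\mathrm{val}_{b'}(P)$ for every walk $P$ from $u$ of length at most $t\Delta$. A tight edge has length at most $x'(u)-x'(v)+2$. So a tight walk with $j$ edges has length at most $1/\varepsilon+2j$.

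We claim that $O(\kappa L)$ passes give $z-x'\le1/8$. If $\varepsilon\ge1/(16\kappa N^2)$, apply (F3) to walks with $\lceil\varepsilon^{-1}\ln(8/\varepsilon)\rceil=O(L/\varepsilon)$ edges.

Otherwise $\Delta>4N^2$. A tight simple cycle has length at most $2N$, so the walk that goes around it $k\le2N$ times is carried. One of these $k$ laps has no change of index, so the cycle lies in a single piece. Summing (2) around it gives $\sum c'\ge\varepsilon\sum b'$, while tightness gives $\sum c'=\varepsilon\sum x'$. Thus $x'=b'$ on the cycle. It follows that from any vertex, a tight walk with at most $N$ edges reaches a vertex where $x'=b'$. This walk has length at most $2/\varepsilon$, and $O(\kappa)$ passes give $z=x'$.

Finally, $x\le z\le0$, and the violation of $z$ for the original costs is at most $3/4+1/8$. □

## 4 Solving for a single unknown

Consider a graph of size $M=\tilde O(m)$ with nonnegative costs and a vertex $s$ without outgoing edges. For $t\ge0$, let
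$$d_v(t)=\max\Big\{0,\ \max_{P\text{ from }v\text{ to }s}\big(\lambda^{|P|}t-c(P)\big)\Big\}.$$
Simple paths suffice in this maximum, so $d_v$ is convex and piecewise linear. For $v\ne s$ its slopes are less than $1$.

**LEMMA 4.1.** *Given $r\ne s$ and $\gamma\ge0$, the unique $t^*\ge0$ with $t^*=\gamma+d_r(t^*)$ can be found deterministically in $\tilde O(M)$ time.*

The rest of this section proves the lemma.

**The basic idea.** We simulate Dijkstra's algorithm at the unknown $t^*$. Comparing a number with $t^*$ costs a full run, so we cannot afford a comparison at each step. We instead guess the outcomes of comparisons using a short stretch of the run, and check the guesses occasionally. Each wrong guess halves the range of an integer potential.

**The run at $t$.** Sort the edges entering each vertex by cost; as in [23], they will be examined one at a time. Maintain a collection of lines, that is, affine functions of $t$, which always includes the zero line. To *settle* $v$ with a line $f_v$ is to record $f_v$ and insert the line $\lambda f_v-c(e)$ for the cheapest edge $e$ entering $v$, if there is one. Initially, settle $s$ with $f_s(t)=t$.

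A *step* selects the line that is highest just to the right of $t$, breaking ties between identical lines in a fixed order. If this is the zero line, nothing happens. Otherwise it belongs to an edge $(u,v)$. Delete it, and insert the line of the next edge entering $v$, if there is one. If $u$ is unsettled, settle it with the selected line.

This is Dijkstra's algorithm, since a new line is never above the selected one just to the right of $t$. There, the successive selected lines are the functions $d_e=\max\{0,\lambda d_v-c(e)\}$, for $e=(u,v)$, in nonincreasing order, followed by zeros. After $M$ steps, $d_r$ is the line of $r$, or zero if $r$ is unsettled.

The parameters that share the same first $i$ steps form an interval $[\alpha,\beta)$, which we call a *cell*. The structure of Overmars and van Leeuwen [19] maintains the upper envelope of a set of lines in a balanced tree, with $O(\log^2M)$ time per insertion or deletion. With it we can perform or undo a step, update the cell, or find the $j$-th breakpoint of the envelope in polylogarithmic time.

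**A monotone potential.** Give the slope $\lambda^j$ the rank $M+1-j$, and give the slope $0$ the rank $0$. Let $\mathrm{rk}_i(t)$ be the rank of the slope selected in step $i$.

For every $j$, the sum $\mathrm{rk}_1(t)+\dots+\mathrm{rk}_j(t)$ is nondecreasing in $t$. It is piecewise constant, so it suffices to compare the two sides of a point $t$. Group the functions $d_e$, padded with zero functions, by their value at $t$. On both sides, the $j$ largest functions include the same number from each group. On the left these have the smallest left slopes in their group, and on the right they have the largest right slopes. By convexity, each right slope is at least the corresponding left slope. This proves the claim.

Fix a cell after $i$ steps and a number $k$. On this cell define
$$\Phi(t)=\sum_{j=1}^k\big(\mathrm{rk}_{i+1}(t)+\dots+\mathrm{rk}_{i+j}(t)\big).$$
This is a nondecreasing integer function with values in $[0,k^2M]$. If $\Phi(t)=\Phi(t')$, then all $k$ ranks agree. The steps then agree too, because the best of a set of parallel lines does not depend on $t$. So $\Phi$ takes strictly increasing values on the successive cells after $i+k$ steps.

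**The search.** A *guide* is a predicate $\Gamma$ on $[0,\infty]$ that is true on an initial segment containing $0$, and false elsewhere, including at $\infty$. It *selects* $[\alpha,\beta)$ if $\Gamma(\alpha)$ is true and $\Gamma(\beta)$ is false. Let $q=L^2$, and let $k$ be a power of $q$. The procedure $\mathrm{Advance}(k,\Gamma)$ starts in a cell selected by $\Gamma$, and performs $k$ steps so as to end in a cell selected by $\Gamma$. For $k=1$ it uses binary search over the breakpoints of the envelope.

For $k>1$, let $\Phi$ be the potential of these $k$ steps, and let $\Phi^*$ be its value on the desired final cell. Maintain a range of integers known to contain $\Phi^*$. Repeat the following until $q$ attempts have been accepted.

1. Let $j$ be the middle of the range and let $[\alpha,\beta)$ be the current cell. Define $\Gamma'(t)$ to be true if $t\le\alpha$, or if $\alpha<t<\beta$ and $\Phi(t)\le j$.
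2. Call $\mathrm{Advance}(k/q,\Gamma')$, reaching a cell $[\alpha',\beta')$.
3. If $\Gamma$ selects this cell, accept the attempt. Otherwise undo it and shrink the range as follows.

If $\Gamma(\beta')$ is true, then $\beta'<\beta$, so $\Phi(\beta')>j$. The desired cell begins at or after $\beta'$, and hence $\Phi^*>j$. If $\Gamma(\alpha')$ is false, then $\alpha'>\alpha$, so $\Phi(\alpha')\le j$. The desired cell ends at or before $\alpha'$, and hence $\Phi^*<j$. Thus only $O(L)$ attempts are rejected.

To evaluate $\Gamma'(t)$, undo at most $k$ steps, run $k$ steps at $t$, and restore the state. This takes $O(k)$ step operations and does not call $\Gamma$. Let $T(k)$ count the step operations of $\mathrm{Advance}(k,\Gamma)$ when an evaluation of $\Gamma$ costs $O(qk)$. Then
$$T(1)=O(qL),\qquad T(k)\le(q+O(L))\big(T(k/q)+O(qk)\big).$$
The recursion has depth $O(L)$, and $(1+O(L)/q)^{O(L)}=O(1)$. Therefore $T(k)=O(q^2Lk)$.

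Finally, let $k$ be the least power of $q$ that is at least $M$. Use the guide "$t\le\gamma+d_r(t)$", which is evaluated by one full run. The selected cell contains $t^*$. We know $d_r$ as a line on that cell, so one linear equation gives $t^*$. □

## 5 An algorithm for discounted DMDPs

**THEOREM 5.1.** *There is a Las Vegas algorithm that, given a DMDP with $m$ edges, real costs and one discount factor $0<\lambda<1$, computes its values and an optimal strategy. It uses $\tilde O(m)$ arithmetic operations and comparisons, in expectation and with high probability. On rational input, all numbers it computes have polynomial bit length.*

### 5.1 Rounds and covers

A *projection* onto $H$ is a graph $H'$ with a map $\pi$ of its vertices and edges to those of $H$. The map preserves endpoints and costs, and is injective on the outgoing edges of each vertex. Subgraphs are projections, and projections compose. We pull vectors and edge sets back along $\pi$ without changing their names. This preserves reduced costs, and hence feasibility.

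A projection is a *$k$-cover* if each vertex $v$ of $H$ has a copy $\mathrm{rep}(v)$ such that every walk from $v$ with at most $k$ edges is the image of a walk from $\mathrm{rep}(v)$. A $k$-cover of a $k$-cover is a $k$-cover. An edge set $S$ is *$D$-spaced* if no walk with at most $D$ edges uses edges of $S$ twice.

At the start of each round we have:

- a DMDP $G$ with at most $1.1m$ edges, whose values determine those of the input;
- a $D$-spaced set $S$ of its edges;
- a vector $\hat y\ge x^*$ that is feasible on $G-S$.

Initially $G$ is the input, $D=1$, $S=E$, and $\hat y$ is the constant $\max_ec(e)/\varepsilon$. In a projection onto $G$, let the volume $\mu(v)$ be the outdegree of the image of $v$ in $G$.

**LEMMA 5.1.** *With probability $1-O(N^{-5})$, we can compute in $\tilde O(m)$ time a $2D$-cover $G'$ of $G$ of volume at most $(1+\frac1{12L})\mu(G)$, together with a vector $z\ge x^*$ that is feasible on $G'$.*

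We first derive the time bound of Theorem 5.1 from this lemma. Whenever a vertex of $G'$ lacks a copy of an outgoing edge $(u,v)$ of its image, add such a copy with head $\mathrm{rep}(v)$. Let $S'$ consist of the added edges. The new graph has $\mu(G')$ edges, and by Theorem 2.1 each vertex has the value of its image. After an edge of $S'$, the next $2D$ edges of any walk belong to the cover. So $S'$ is $2D$-spaced, and we start the next round with $\hat y=z$.

Over $L$ rounds, the number of edges grows by a factor of at most $e^{1/12}<1.1$. At the end $D\ge N$ exceeds the number of vertices, so no cycle contains an edge of $S$. We compute $x^*=\mathrm{cl}_G(\hat y)$ by applying Lemma 2.1 to the strongly connected components in reverse topological order. If an attempt exceeds its time or size bound, or its output fails the equations of Theorem 2.1, we restart.

For the rest of the section, fix a round. All graphs are projections onto $G$. Let $\kappa$ be the number given by Lemma 3.1 for $\eta=1/(12L)^2$, and set
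$$J=1/\eta,\qquad R=4\kappa D,\qquad\rho=(J+1)R,\qquad h=\rho/D,\qquad\Lambda=12N^2\rho^2\lambda^{-2\rho}.$$
Both $J$ and $h$ are polylogarithmic.

Let $b\le\hat y$. By Lemma 2.1 we can take its closure on $H-S$. Define $\mathrm{Prop}_k(b)$ by taking this closure and then repeating the following $k$ times: relax all edges of $S$, and take the closure on $H-S$ again. The result is an estimate that is feasible on $H-S$. Its entry at $u$ is at most $\mathrm{val}_b(P)$ for every walk $P$ from $u$ that uses $S$ at most $k$ times. This includes all walks with at most $kD$ edges.

**LEMMA 5.2.** *If $\mu(H)\le N$ and $b\le\hat y$, we can find in $\tilde O(\mu(H))$ time an estimate with violation at most $\mathrm{viol}(b)/\Lambda^{J+3}$.*

*Proof.* It suffices to multiply the violation by $\lambda^D/2$ polylogarithmically many times. If $\lambda^D\ge1/2$, eleven applications of Lemma 3.2 achieve this factor. Otherwise $1/\varepsilon<2D$. By (F1)–(F3), $\mathrm{Prop}_k$ with $k=1+\lceil\log_24D\rceil$ then achieves the factor $\lambda^{kD}/\varepsilon\le\lambda^D/2$. □

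### 5.2 Short cycles through a root

Closed walks are always nonempty. For a closed walk $C$ with vertices $v_0,\dots,v_{k-1}$, let $\varphi_i$ be the cost of the infinite walk that repeats $C$, starting at position $i$. Its *weight* with respect to $y$ is
$$w_y(C)=\sum_{e\in C}c_y(e)=\varepsilon\sum_i\big(\varphi_i-y(v_i)\big),\tag{3}$$
where repetitions are counted. The equality follows by summing $\varphi_i=c(e_i)+\lambda\varphi_{i+1}$.

**LEMMA 5.3.** *Given $H$, a vector $b\le\hat y$, and a vertex $r$, we can deterministically compute in $\tilde O(\mu(H))$ time an estimate $y_r$ of $\mathrm{cl}_H(b)$ and edge labels $\ell_r(e)\in\mathbb R\cup\{\infty\}$ with the following properties. For every closed walk $C$ through $r$ with at most $\rho$ edges:*

1. *$y_r(v_i)\le\varphi_i$ for all $i$, and in particular $w_{y_r}(C)\ge0$;*
2. *$w_{y_r}(C)=\sum_{e\in C}\ell_r(e)$, and $\ell_r(e)\le w_{y_r}(C)$ for every $e\in C$.*

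*Proof.* Take copies $0,\dots,2h$ of $H-S$, and let the edges of $S$ lead from each copy to the next. Redirect all edges that enter a copy of $r$ to one new copy $s$ of $r$, which has no outgoing edges. Let $r_0$ be the copy of $r$ in layer $0$. Compute the closure $y$ of $b$ on this graph, layer by layer.

For $\xi\le b(r)$, let $f(\xi)$ be the entry at $r_0$ of the closure obtained when $b(s)$ is lowered to $\xi$. By (1), $f(b(r)-t)=y(r_0)-d_{r_0}(t)$, where $d_{r_0}$ is defined as in Section 4 for the costs $c_y\ge0$. Lemma 4.1, with $\gamma=b(r)-y(r_0)$, gives the fixed point $\alpha$ of $f$.

The vector $x=\mathrm{cl}_H(b)$ is feasible on the layered graph, so $x(r)\le f(x(r))$. Since $\xi-f(\xi)$ is increasing, $x(r)\le\alpha$. Also, $\alpha\le c(C)+\lambda^{|C|}\alpha$ for every closed walk $C$ from $r$ that uses $S$ at most $2h$ times. To see this, split $C$ at its visits to $r$ and apply $\alpha=f(\alpha)$ to each part. Hence $\alpha\le\varphi_0$.

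Lower $b(r)$ to $\alpha$ and apply $\mathrm{Prop}_{2h}$ to obtain $y_r$. This proves property 1, even for all closed walks through $r$ that use $S$ at most $2h$ times.

Let $p(v)$ be the least undiscounted sum of $c_{y_r}$ along a walk from $v$ to $r$ that uses $S$ at most $h$ times. As $c_{y_r}\ge0$ outside $S$, it is computed by $h+1$ runs of Dijkstra's algorithm. Set $\ell_r(u,v)=c_{y_r}(u,v)+p(v)-p(u)$, or $\infty$ if $p(u)$ or $p(v)$ is infinite.

The labels telescope around $C$. Now write $C=P_1(u,v)P_2$, starting at $r$, and let $w_1,w_2$ be the sums of $c_{y_r}$ on $P_1,P_2$. We have $p(v)\le w_2$. The walk $P_1$, followed by a walk attaining $p(u)$, is either empty or closed, and uses $S$ at most $2h$ times. So $w_1+p(u)\ge0$. These two bounds give $\ell_r(u,v)\le w_{y_r}(C)$. □

Let $K_r(\theta,k)$ be the set of vertices that lie on a closed walk through $r$ with at most $k$ edges, all of label at most $\theta$. Two breadth-first searches compute it. Define
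$$\tau(r)=\min\{\theta\ge0:\ \mu(K_r(\theta,R))\ge\mu(H)/2\},\qquad y_r^+=\mathrm{Prop}_h(y_r),$$
with $\tau(r)=\infty$ if no such $\theta$ exists. We find $\tau(r)$ by binary search over the labels.

### 5.3 Computing a cover

**The basic idea.** We choose a *core* of at least half the volume, whose vertices lie on light short cycles through one root. We recurse on the rest. This gives an approximate solution for the whole graph, which we refine until many edges are clearly slack. After setting those edges aside, every low-diameter piece that still needs work lies in a slight enlargement of the core. The recursive calls therefore have total volume only slightly above that of the graph.

The function $\mathrm{Cover}(H,b)$ takes a vector $b\le\hat y$. It returns a $2D$-cover $H'$ of $H$ and a feasible vector $z$ on $H'$ with $\mathrm{cl}_H(b)\le z\le b$. Lemma 5.1 uses $\mathrm{Cover}(G,\hat y)$. Write $W=\mu(H)$. If $H$ has at most one vertex, return $H$ and its closure, which is computed directly. Otherwise proceed as follows.

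**Step 1: sample.** Draw $20L$ roots independently, with probabilities proportional to volume. Let $y$ be the entrywise minimum of their vectors $y_r^+$. Let $r$ be a sampled root minimizing $\tau(r)$, and write $\tau=\tau(r)$. If $\tau=\infty$, set $H_1=H$, $y_2=y$ and $X=B'=\emptyset$, and go to Step 6.

**Step 2: choose the core.** The sets $K_j=K_r(\Lambda^j\tau,(j+1)R)$, for $0\le j\le J$, are nested. Choose $j<J$ with $\mu(K_{j+1}\setminus K_j)\le\eta W$. Put $K=K_j$, $\theta=\Lambda^j\tau$ and $B=V(H)\setminus K$. The closed walks that define $K$ are called *core walks*. They lie in $H[K]$.

**Step 3: recurse outside the core.** Let $(B',z_B)=\mathrm{Cover}(H[B],y)$. Form $H_1$ from $H[K]$ and $B'$. An edge from $K$ to $v\in B$ is directed to $\mathrm{rep}(v)$. An edge from $u\in B$ to $K$ is added at every copy of $u$. Then $H_1$ is a $2D$-cover of $H$.

**Step 4: combine.** Start with the vector $y_0$ that equals $y$ on $K$ and $z_B$ on $B'$.

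- (a) Relax the edges from $B'$ to $K$, and take the closure on $B'$, using Lemma 2.1 with $p=z_B$.
- (b) Relax all outgoing edges of the vertices of $K$.
- (c) Take two trees that span $K$ and consist of edges of core walks, one directed away from $r$ and one directed towards $r$. (The breadth-first searches provide them.) Relax the first from the leaves up, and then the second from the root down.
- (d) Repeat (a).

Call the result $y_1$, and let $\sigma=\mathrm{viol}(y_1)$. If $\sigma=0$, return $(H_1,y_1)$.

**Step 5: refine.** Apply Lemma 5.2 to $y_1$, obtaining $y_2$ with violation at most $\delta=\sigma/\Lambda^{J+3}$. Let $X$ be the set of edges with $c_{y_2}>N\delta$.

**Step 6: decompose.** Apply Lemma 3.1 to $H_1-X$, with unit lengths and $\Delta=2D$. View each piece $Q_i$ as an induced subgraph of $H_1-X$. If it is a single vertex, or is contained in $B'$, put $Q_i'=Q_i$ and $z_i=\mathrm{cl}_{Q_i}(y_2)$. In the latter case this uses Lemma 2.1 with $p=z_B$. Otherwise let $(Q_i',z_i)=\mathrm{Cover}(Q_i,y_2)$.

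**Step 7: join.** Start $H'$ as the disjoint union of the $Q_i'$. The representative of a vertex $v$ of $H_1$ is its representative in the first piece that contains it. For each edge $(u,v)$ of $H_1$ and each copy $u'\in Q_i'$ of $u$, do the following.

- If $(u,v)\in X$, add a copy of it from $u'$ to $\mathrm{rep}(v)$.
- If $(u,v)\notin X$ and $v\notin Q_i$, add a copy of it from $u'$ to the representative of $v$ in the first later piece containing $v$, if there is one.

Compute the closure on $H'-X$ of the vector formed by the $z_i$, by applying Lemma 2.1 to the $Q_i'$ in reverse order. If $X\ne\emptyset$, extend it to the closure on $H'$ by Lemma 2.2, applied with $y_2$. Return $H'$ and this vector.

**Correctness.** Take a walk in $H_1$ with at most $2D$ edges, and split it at its edges in $X$. Each part is carried by the pieces. The construction assigns to each of its vertices the earliest possible piece, so by induction it never passes the index that witnesses the carrying. Each stretch within one piece starts at a representative, and therefore lifts. Each edge of $X$ lifts as well, and leads to a representative. Thus $H'$ is a $2D$-cover of $H_1$, and hence of $H$.

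The returned vector is feasible and at most $b$. The vector $\mathrm{cl}_H(b)$ is feasible on every projection onto $H$. So no relaxation, closure or recursive call can go below it.

### 5.4 Analysis

Suppose for now that $\tau<\infty$ and $\mu(H_1)\le N$. Let $x=\mathrm{cl}_{H_1}(y_0)$; both $y_1$ and $y_2$ are estimates of $x$. Let $g$ be the largest reduced cost $c_x(e)$ of an edge on a core walk. The algorithm does not know $x$ or $g$.

**LEMMA 5.4.** $\sigma\le6Ng$.

*Proof.* The *error* at a vertex is its current entry minus its entry in $x$. Relaxing $(u,v)$ offers $u$ the error $c_x(u,v)+\lambda\cdot\mathrm{error}(v)$. Let $t$ be the least error in $K$ after (b). For a core walk starting at $r$, we have
$$y(r)\le y_r(r)\le\varphi_0\le x(r)+g/\varepsilon,$$
and so $\varepsilon t\le g$.

After (c), all errors in $K$ lie between $\lambda^{2N}t$ and $t+2Ng$. After (d), no edge with tail in $B'$ is violated. The vector was feasible on $B'$ before (d). So an entry that changes in (d) comes from a simple path in $B'$ followed by an edge into $K$, and its error is at least $\lambda^{3N}t$.

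Consider an edge $(u,v)$ with $u\in K$. If $v\in B'$ and its entry did not change in (d), the edge is satisfied because of (b). Otherwise
$$-c_{y_1}(u,v)\le t+2Ng-\lambda^{3N+1}t\le2Ng+(3N+1)\varepsilon t\le6Ng.\qquad\square$$

Call the sample of Step 1 *good* if each of the following sets has volume at most $W/4$:

- the set of roots $r'$ with $\tau(r')<\tau$;
- for each vertex $v$, the set of roots $r'$ with $y_{r'}^+(v)<y(v)$.

Each condition compares a fixed function of $r'$ with its minimum over the sample. Order the vertices by that function. The condition can fail only if the sample misses the shortest prefix of volume greater than $W/4$. So the sample is good except with probability $(N+1)(3/4)^{20L}=O(N^{-7})$.

**LEMMA 5.5.** *Suppose that $\sigma>0$, and let $Q$ be a piece with at least two vertices that meets $K$. Its image $\pi(Q)$ in $H$ is contained in $K_{j+1}$. If the sample is good, then $\mu(\pi(Q))\le W/2$.*

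*Proof.* Any two vertices of $Q$ lie on a closed walk $C'$ of $H_1-X$ with at most $R$ edges. Call such walks *surviving*. By (F1), $y_2-x\le\delta/\varepsilon$. So (3) and Lemma 5.4 give
$$w_x(C')\le R(N+1)\delta\le\zeta,\qquad\text{where }\zeta=g/\Lambda^{J+2}>0.\tag{4}$$
Write $w=w_{y_r}$ and $d=y_r-x\ge0$. By (3), every closed walk $C$ of $H_1$ satisfies
$$w_x(C)=w(C)+\varepsilon\sum_{v\in C}d(v).\tag{5}$$
By Lemma 5.3, core walks have $w(C)\le\rho\theta$. Fix $v\in Q\cap K$.

*Bounding $g$.* Let $C$ be a core walk through $v$, and let $C'$ be a surviving walk through $v$. Insert the image of $C'$ into $C$ at $v$. This gives a closed walk through $r$ with at most $(j+2)R\le\rho$ edges. By Lemma 5.3, $w(C)+w(C')\ge0$. Then (4) and (5) give
$$\varepsilon d(v)\le w_x(C')-w(C')\le\zeta+\rho\theta.$$

On any core walk, put $f_i=\varphi_i-x(v_i)$. The terms $\varphi_i-y_r(v_i)$ in (3) are nonnegative, so $d(v_i)\le f_i\le d(v_i)+\rho\theta/\varepsilon$. Moreover, $f_i=c_x(e_i)+\lambda f_{i+1}\ge\lambda f_{i+1}$. Any two vertices $a,a'$ on the walk therefore satisfy
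$$\varepsilon d(a')\le\lambda^{-\rho}\big(\varepsilon d(a)+\rho\theta\big).$$
Apply this from $v$ to $r$, and then from $r$ to an arbitrary vertex of $K$. We get $\varepsilon d\le\lambda^{-2\rho}(\zeta+3\rho\theta)$ on $K$. By (5), applied to a core walk with an edge attaining $g$,
$$g\le\rho\theta+\rho\lambda^{-2\rho}(\zeta+3\rho\theta)\le\tfrac12\Lambda(\zeta+\theta).$$
Since $\Lambda\zeta\le g$, this yields $g\le\Lambda\theta\le\Lambda^J\tau$. Hence
$$0<\zeta\le\tau/\Lambda^2.\tag{6}$$

*Containment.* Given $u\in Q$, choose $C'$ through both $u$ and $v$. The combined walk above has at most $(j+2)R$ edges, and its weight is at most $\rho\theta+\zeta\le\Lambda\theta$. By Lemma 5.3, all its labels are at most $\Lambda^{j+1}\tau$. Thus $\pi(u)\in K_{j+1}$.

*Volume.* Suppose that the sample is good and $\mu(\pi(Q))>W/2$. Then some $r'\in\pi(Q)$ satisfies both $\tau(r')\ge\tau$ and $y_{r'}^+(v)\ge y(v)\ge x(v)$. Fix a copy of $r'$ in $Q$, and let $C'$ be any surviving walk through this copy.

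Every vertex $a$ of $C'$ is reached from $v$ along parts of two surviving walks. This gives a walk $P$ with at most $2R\le\rho$ edges, whose reduced costs $c_x$ sum to at most $2\zeta$. By the definition of $y_{r'}^+$ and by (1),
$$x(v)\le y_{r'}^+(v)\le\mathrm{val}_{y_{r'}}(P)\le x(v)+2\zeta+\lambda^{|P|}\big(y_{r'}(a)-x(a)\big).$$
So $x(a)-y_{r'}(a)\le2\zeta\lambda^{-2R}$ on $C'$. By (3),
$$w_{y_{r'}}(C')\le\zeta+2R\zeta\lambda^{-2R}\le\Lambda\zeta.$$
By Lemma 5.3, all labels $\ell_{r'}$ on the image of $C'$ are at most $\Lambda\zeta$. Such walks visit every vertex of $Q$, so $\pi(Q)\subseteq K_{r'}(\Lambda\zeta,R)$. With (6), this gives $\tau(r')\le\Lambda\zeta<\tau$, a contradiction. □

The volume bound also holds when $\tau=\infty$ and the sample is good. Indeed, if a piece with at least two vertices had volume above $W/2$, each of its vertices $r'$ would have $\tau(r')<\infty$.

*Proof of Lemma 5.1.* Assume that all samples are good. We show by induction on $i\le2L$ that a call of volume $W\le\min\{(5/3)^i,\mu(G)\}$ returns a cover of volume at most $(1+6\eta i)W$. For $i=0$ there is at most one vertex. For $i\ge1$, let $\xi=6\eta(i-1)$. Then $\xi\le1/(12L)$ and $\xi^2\le\eta$.

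Suppose first that $\tau<\infty$. Since $\mu(B)\le W/2$, induction gives $\mu(H_1)\le W+\xi\mu(B)$, which is at most $\min\{2W,N\}$. If the call returns in Step 4, we are done. Otherwise, Step 6 adds volume at most $2\eta W$.

By Lemma 5.5, each piece on which we recurse has volume at most $W/2+\xi\mu(B)\le0.6W$, so the induction hypothesis applies to it. These pieces all project into $K_{j+1}$. Their total volume is therefore at most
$$\mu(K_{j+1})+\xi\mu(B)+2\eta W\ \le\ \mu(K)+\xi\mu(B)+3\eta W.\tag{7}$$
It follows that
$$\mu(H')-W\le\xi\mu(B)+2\eta W+\xi\big(\mu(K)+\xi\mu(B)+3\eta W\big)\le(\xi+6\eta)W.$$
If $\tau=\infty$, the pieces on which we recurse have volume at most $W/2$ each, and all pieces together have volume at most $(1+\eta)W$. The same bound follows. This completes the induction.

Since $(5/3)^{2L}\ge N$, the cover of $G$ has the stated volume. Every $H_1$ and $H'$ has volume at most $N$, as the lemmas require.

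The recursion has depth at most $2L$. By (7), the calls made directly by a call of volume $W$ have total volume at most $(1+\xi+3\eta)W\le(1+\frac1{6L})W$. So the total volume at each depth is at most $2\mu(G)$. A call spends $\tilde O(W)$ time outside its recursive calls, and the total time is $\tilde O(m)$. There are $O(NL)$ calls, so all samples are good with probability $1-O(N^{-5})$. □

**Bit length.** It remains to prove the last assertion of Theorem 5.1. The change of units in Lemma 3.2 is only notational, and its bounded integer weights can be found by binary search. The envelope structure only tests signs of constant-degree expressions in the stored numbers.

Every stored number is obtained from the costs and the constant $1$ by additions, subtractions, and multiplications or divisions by scalars of polynomial bit length. These scalars are built from $O(L)$-bit integers, powers $\lambda^k$ with $k=\tilde O(m)$, differences of such powers, and $\Lambda^j$ with $j\le J+3$. An attempt uses polynomially many scalars. The product of all their numerators and denominators, times the denominators of the costs, is a common denominator of polynomial length. Each operation increases the logarithm of the largest magnitude by at most a polynomial amount. This completes the proof of Theorem 5.1. □

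## 6 Open problems

Can the sampling in Step 1 be avoided? This would give a deterministic $\tilde O(m)$-time algorithm. Can the same bound be obtained when the discount factor varies from edge to edge? Our proof uses a common factor in two places: to rank the slopes in Section 4, and to relate the number of edges of a walk to its discount.
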